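# Identifying Causal Changes Between Linear Structural Equation Models Without a Common Ordering or Layering

Claude

*Autonomous unpublished manuscript*

## Abstract

Two linear structural equation models (SEMs) with the same noise variances may differ in only a few edge weights. Malik, Bello, Ghoshal and Honorio (2024) recover the changed edges in polynomial time under two structural conditions: the models share a topological ordering, and the minimal layering of the difference graph is valid for both. We remove both conditions. For any two DAGs and almost all edge weights, the true difference graph is the unique minimal one consistent with the two covariance matrices, even when edges are reversed. We give an algorithm that finds it in $O(p^{\max(r,w)+4})$ operations. Here $p$ is the number of variables, $r$ measures the disagreement between the two orderings, and $w$ is the size of certain cliques of vertices with identical changed parents. In particular, difference graphs of bounded degree are recovered in polynomial time, however dense the individual DAGs are. We also show that polynomial time for unbounded $w$ would imply NP = RP, and that methods based on equality tests need order $p^{r+1}$ tests.

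## 1 INTRODUCTION

A structural equation model describes each variable of a system in terms of its direct causes, which form a directed acyclic graph (DAG) (Pearl 2009). When a system is observed under two conditions, the useful question is often which direct effects have changed. This question can have an answer even when neither DAG is identifiable.

Malik et al. (2024, Theorem 3) give a polynomial-time answer for two linear SEMs that share their noise variances and a topological ordering. They require the minimal topological layering of the difference graph to be a layering of both DAGs (their Assumption 2, here called the *layering condition*). They also exclude certain cancellations among the weights (their Assumption 3).

Both structural requirements are restrictive. Under the layering condition, every vertex that has a child must have a changed outgoing edge. A single changed edge therefore violates it as soon as two vertices have children. The common ordering excludes reversed edges, and its removal was posed as an open problem by Wang et al. (2018) and Ghoshal et al. (2019).

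**Contributions.** We keep the assumption of shared noise variances and allow any two DAGs.

1. For almost all weights, every pair of SEMs that reproduces the two covariance matrices contains all the true changes (Theorem 1). The difference graph is thus identified as the unique minimal one.

2. Our main result (Theorem 2) is an algorithm that recovers the difference graph for every pair of DAGs and almost all weights. It runs in polynomial time when two structural parameters, $r$ and $w$, are bounded. Both are at most the maximum degree of the difference graph, and neither needs to be known. The main new step subtracts a whole block of structural equations from both precision matrices without identifying the individual equations.

3. We prove lower bounds for both parameters: a hardness result for $w$ (Theorem 3) and a bound on the number of tests for $r$ (Theorem 4).

Like the theorem of Malik et al., these results concern population covariance matrices. The Supplementary Material contains the proofs.

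## 2 RELATED WORK

**Learning individual DAGs.** A single linear SEM is identifiable under non-Gaussian noise (Shimizu et al. 2006) or equal noise variances (Peters & Bühlmann 2014). In the latter case, sources can be removed successively by comparing conditional variances (Chen et al. 2019). In general, only a Markov equivalence class can be learned. Building on Shiragur et al. (2024), Franquesa Monés et al. (2026) learn it with $p^{O(s)}$ independence tests, where $s$ is the size of the largest undirected clique of the essential graph. Our subroutine in Section 4.3 adapts their growth of an ancestral set, their two exclusion rules and their clique-based stopping rule. Their result does not solve our problem. For two complete DAGs that differ in one weight, $s=p$ and the essential graphs reveal nothing, whereas $r=0$ and $w=1$.

**Differences in undirected graphs.** The difference of two precision matrices can be estimated directly (Zhao et al. 2014). Theorems 1 and 2 of Malik et al. (2024) show that, without their assumptions, this matrix does not determine the causal changes. Our results are consistent with theirs because we use both covariance matrices.

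**Differences in directed graphs.** Wang et al. (2018) recover the difference graph from invariances of regression coefficients and residual variances, an idea related to Ghassami et al. (2017). They need no layering condition and allow noise variances to change, but their running time is exponential in the number of vertices on which the precision matrices differ. Ghoshal et al. (2019) and Bystrova & Devijver (2026) also search over subsets of variables, and Ruer et al. (2026) treat time series. All of these works assume a common ordering.

Wu & Drton (2023, Remark 4.2) observe that shared noise variances identify both DAGs when the weights of the two models are free parameters. For generic parameters of that model, every edge changes. Unchanged edges lie in a null set of its parameter space, on which the DAGs can be unidentifiable (Section 5.2).

Our use of minimality over orderings follows Raskutti & Uhler (2018). The subproblem in Section 4.3 resembles intervention target estimation (Varici et al. 2021) and root cause discovery from mean shifts (Li et al. 2024). Gu et al. (2025) prove that finding an invariant predictor is NP-hard. Theorem 3 concerns a different problem, under a promise that makes the answer unique.

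## 3 PRELIMINARIES

Write $[p]=\{1,\dots,p\}$. Matrices are indexed by vertex labels, and $A_{S,*}$ denotes the rows of $A$ in $S$. The subgraph of $G$ induced by $R$ is $G[R]$. Every vertex counts as its own ancestor and descendant. A set is *ancestral* if it contains all ancestors of its members.

For $\kappa\in\{1,2\}$, the SEM $(B^{(\kappa)},D)$ is
$$X=B^{(\kappa)}X+\varepsilon .$$
The noises are independent and centered, with covariance $D=\mathbf{Diag}(\{\sigma_i^2\})$ and $0<\sigma_i^2<\infty$. The DAG $G^{(\kappa)}$ has the edge $i\to j$ when $B^{(\kappa)}_{j,i}\neq0$. The union of the two DAGs may contain cycles. We write $\Sigma^{(\kappa)}$ for the covariance matrix, and put $L^{(\kappa)}=I-B^{(\kappa)}$ and $\Delta_B=B^{(1)}-B^{(2)}$.

The *difference graph* $\Delta$ has the edge $i\to j$ when $(\Delta_B)_{j,i}\ne0$. The parents of $v$ in $\Delta$ are its *changed parents*, $\mathrm{cp}(v)$. The *shared graph* $H$ consists of the edges with the same nonzero weight in both models.

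**Problem 1.** *Recover $\Delta$ from $\Sigma^{(1)}$ and $\Sigma^{(2)}$.*

We call $(G^{(1)},G^{(2)},H)$ the *pattern* of the pair. Its weight space has one real coordinate for each edge of $H$ and, for each $\kappa$, one for each edge of $G^{(\kappa)}\setminus H$. "For almost all weights" means outside the zero set of a nonzero polynomial on this space, with $D$ arbitrary and fixed. Unchanged weights therefore remain exactly equal.

The running time depends on two parameters of the pattern.

**Definition 1** (Reversal Degree). *The reversal degree $r$ is the least integer for which some ordering of $[p]$ has both of these properties: every edge of $G^{(1)}\cap G^{(2)}$ points forward, and every vertex precedes at most $r$ of its parents in $G^{(1)}\cup G^{(2)}$.*

**Definition 2** (Tie Number). *A tie is a clique of $H$ whose vertices, together with all vertices on directed $H$-paths between them, have the same nonempty set of changed parents. The tie number $w$ is the largest size of a tie, or $0$ if $\Delta$ has no edges.*

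**Remark 1.** The models share an ordering exactly when $r=0$. Using a topological ordering of $G^{(1)}$ shows that $r$ is at most the maximum in-degree of $\Delta$. The vertices of a tie have a common changed parent, so $w$ is at most the maximum out-degree of $\Delta$. It is also at most the clique number of $H$.

## 4 MAIN RESULTS: IDENTIFIABILITY AND POLY-TIME RECOVERY FOR ARBITRARY DAGS

We first split the vertices into layers with no internal changed edges and show how to remove a layer from both models. We then locate the changed edges entering each layer. The identifiability theorem, the algorithm and the lower bounds follow.

### 4.1 REMOVING EXPOSED VERTICES

Without a common ordering, there may be no common sink to marginalize and no common source to condition on. We remove equations instead. For $R\subseteq[p]$, define the $p\times p$ matrix
$$\Theta^{(\kappa,R)}=(L^{(\kappa)}_{R,*})^\top D_{R,R}^{-1}L^{(\kappa)}_{R,*}.$$
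This is the contribution of the equations in $R$ to the precision matrix, so $\Theta^{(\kappa,[p])}=(\Sigma^{(\kappa)})^{-1}$. From it we compute
$$C^{(\kappa)}=\big(\Theta^{(\kappa,R)}_{R,R}\big)^{-1},\qquad N^{(\kappa)}=C^{(\kappa)}\Theta^{(\kappa,R)}_{R,*}.\tag{1}$$

**Definition 3** (Exposed Vertex). *Let $Z_1,Z_2\subseteq R$ be disjoint and let $t\in R\setminus(Z_1\cup Z_2)$. Let $U_t$ be the set of ancestors of $t$ in $H[R]$. The pair $(Z_1,Z_2)$ exposes $t$ in $R$ if, for both $\kappa$:*

*(i) every edge of $G^{(\kappa)}[R]\setminus H$ that ends in $U_t$ starts in $Z_\kappa$;*

*(ii) no vertex of $Z_\kappa$ is a descendant in $G^{(\kappa)}[R]$ of a vertex of $U_t$.*

Let $Q$ be the set of all vertices exposed by $(Z_1,Z_2)$ in $R$, and suppose it is nonempty. Define
$$W^{(\kappa)}=N^{(\kappa)}_{Q,*}-C^{(\kappa)}_{Q,Z_\kappa}\big(C^{(\kappa)}_{Z_\kappa,Z_\kappa}\big)^{-1}N^{(\kappa)}_{Z_\kappa,*},\qquad 
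\Gamma=W^{(1)}\Sigma^{(1)}W^{(1)\top},\qquad M=W^{(2)}-W^{(1)}.\tag{2}$$
Here and below, a correction term over an empty conditioning set is zero.

**Lemma 1.** *The set $Q$ is ancestral in $H[R]$ and contains no edge of $\Delta$. With $T=L^{(1)}_{Q,Q}=L^{(2)}_{Q,Q}$,*
$$\Gamma=T^{-1}D_{Q,Q}T^{-\top},\qquad M=T^{-1}(\Delta_B)_{Q,*},\tag{3}$$
*and, for both $\kappa$,*
$$\Theta^{(\kappa,R\setminus Q)}=\Theta^{(\kappa,R)}-W^{(\kappa)\top}\Gamma^{-1}W^{(\kappa)}.\tag{4}$$

Equation (4) removes the equations of $Q$ without knowledge of $T$, which need not be identifiable.

### 4.2 DETECTING EXPOSED VERTICES

For $Z\subseteq R$ and $t\in R\setminus Z$, put
$$v^{(\kappa)}(t\mid Z)=C^{(\kappa)}_{t,t}-C^{(\kappa)}_{t,Z}\big(C^{(\kappa)}_{Z,Z}\big)^{-1}C^{(\kappa)}_{Z,t}.$$
We compare these residual variances using a separate conditioning set in each model:
$$v^{(1)}(t\mid Z_1)=v^{(2)}(t\mid Z_2).\tag{5}$$

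**Lemma 2.** *Let $R$ be nonempty.*

*(a) If $(Z_1,Z_2)$ exposes $t$ in $R$, then (5) holds.*

*(b) If disjoint sets $Z_1,Z_2\subseteq R\setminus\{t\}$ do not expose $t\in R$, then (5) fails for almost all weights.*

*(c) Some pair with $|Z_1|+|Z_2|\le r$ exposes a vertex in $R$.*

List the pairs of disjoint sets by total size, breaking ties lexicographically.

**Definition 4** (Change Layering). *Let $R_1=[p]$. While $R_m$ is nonempty, take the first pair of subsets of $R_m$ that exposes a vertex in $R_m$. The layer $Q_m$ is the set of vertices it exposes, and $R_{m+1}=R_m\setminus Q_m$.*

By Lemma 2(c), every pattern has a change layering.

### 4.3 LOCATING THE CHANGES ENTERING A LAYER

Fix a layer $Q$ with its matrices $\Gamma$ and $M$. By (3), a change propagates along shared edges, so $M$ can have more nonzero entries than $(\Delta_B)_{Q,*}$.

To separate direct from propagated changes, introduce a symbol $f_i$ for each $i\in[p]$, in the manner of an intervention node (Pearl 2009). For $S\subseteq Q$ and $a,b\in Q\setminus S$, define
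$$\gamma(a,b\mid S)=\Gamma_{b,a}-\Gamma_{b,S}\Gamma_{S,S}^{-1}\Gamma_{S,a},\qquad
\gamma(f_i,b\mid S)=M_{b,i}-\Gamma_{b,S}\Gamma_{S,S}^{-1}M_{S,i}.$$
For $a\in Q$, we write $a\perp b\mid S$ for d-separation in $H[Q]$. For $a=f_i$, we use the graph $H[Q]$ with one added root $f_i$, which points to every $v\in Q$ with $i\in\mathrm{cp}(v)$.

**Lemma 3.** *Let $a\ne b$, where $a$ is a vertex or a symbol $f_i$. If $a\perp b\mid S$, then $\gamma(a,b\mid S)=0$. Otherwise $\gamma(a,b\mid S)\ne0$ for almost all weights.*

Suppose a set $A\subsetneq Q$ has been processed, and let $V=Q\setminus A$. For $v\in V$, put
$$P(v)=\{i:\gamma(f_i,v\mid A)\ne0\}.$$
Call $d\in V$ *$k$-excluded* if there is a set $Z\subseteq V\setminus\{d\}$ with $|Z|\le k$ such that, for $S=A\cup Z$, one of the following holds:

- **(E1)** $\gamma(f_i,d\mid S)=0$ for some $i\in P(d)$.
- **(E2)** $\gamma(a,b\mid S)=0$ and $\gamma(a,d\mid S)\,\gamma(b,d\mid S)\neq0$ for some distinct $a,b$. Here $b\in V\setminus(Z\cup\{d\})$, and $a$ is either in the same set or a symbol $f_i$.

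Call distinct $a,b\in V$ *$k$-linked* if $\gamma(a,b\mid A\cup Z)\ne0$ for every $Z\subseteq V\setminus\{a,b\}$ with $|Z|\le k$.

**Algorithm 1: Changed edges entering one layer**

**Input:** $Q,\Gamma,M$.

1. Set $A\leftarrow\emptyset$.
2. While $A\ne Q$:
   - Set $V\leftarrow Q\setminus A$ and $K\leftarrow\{v\in V:P(v)=\emptyset\}$.
   - If $K=\emptyset$, then for $k=1,2,\dots$ let $K$ be the set of vertices of $V$ that are not $k$-excluded. Stop at the first $k$ for which $K$ has no $k+1$ pairwise $k$-linked vertices.
   - Output $i\to v$ for all $v\in K$ and $i\in P(v)$. Then set $A\leftarrow A\cup K$.

### 4.4 IDENTIFIABILITY OF DIFFERENCE GRAPHS

An *explanation* of $(\Sigma^{(1)},\Sigma^{(2)})$ is any pair of acyclic SEMs $(\tilde B^{(1)},\tilde D)$ and $(\tilde B^{(2)},\tilde D)$ with these covariance matrices. Its DAGs, weights and shared noise variances are otherwise unrestricted.

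**Theorem 1.** *For every pattern, every $D$ and almost all weights, the difference graph of every explanation contains $\Delta$. Hence $\Delta$ is the unique minimal difference graph among all explanations.*

For the algorithm, we state explicitly which cancellations are excluded.

**Assumption 1.** *For each step $m$ of the change layering:*

*(a) for disjoint $Z_1,Z_2\subseteq R_m$ with $|Z_1|+|Z_2|\le r$, equation (5) holds in $R_m$ only at exposed vertices;*

*(b) in the layer $Q_m$, $\gamma(a,b\mid S)=0$ only if $a\perp b\mid S$.*

The layering depends only on the pattern, and there are finitely many conditions. Lemmas 2(b) and 3 therefore give the following.

**Proposition 1.** *For every pattern and every $D$, Assumption 1 holds for almost all weights.*

Assumption 1 thus plays the role of Assumption 3 of Malik et al. It places no restriction on the graphs.

### 4.5 POLY-TIME ALGORITHM

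**Algorithm 2: Causal changes between arbitrary linear SEMs**

**Input:** $\Sigma^{(1)},\Sigma^{(2)}$.

1. Set $R\leftarrow[p]$ and $\Theta^{(\kappa,R)}\leftarrow(\Sigma^{(\kappa)})^{-1}$ for both $\kappa$.
2. While $R\neq\emptyset$:
   - Compute (1). Find the first pair $(Z_1,Z_2)$ of disjoint subsets of $R$ for which some $t\in R\setminus(Z_1\cup Z_2)$ satisfies (5). Let $Q$ be the set of all such $t$.
   - Compute (2) and run Algorithm 1 on $(Q,\Gamma,M)$.
   - Apply (4) to both models and set $R\leftarrow R\setminus Q$.
3. Return all edges that were output.

**Theorem 2** (Main Theorem). *Let $(B^{(1)},D)$ and $(B^{(2)},D)$ be linear SEMs on any two DAGs. Under Assumption 1, and hence for almost all weights of every pattern, Algorithm 2 returns $\Delta$. It uses $O(p^{\max(r,w)+4})$ arithmetic operations and comparisons, with an absolute implied constant.*

Remark 1 gives the following special cases.

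**Corollary 1.** *Under Assumption 1, $\Delta$ is recovered in $O(p^{d+4})$ operations in each of these cases:*

1. *$\Delta$ has in-degree and out-degree at most $d$, and the two DAGs are arbitrary.*
2. *The DAGs share an ordering, $H$ has clique number at most $d$, and $\Delta$ is arbitrary.*

**Remark 2** (Comparison with Malik et al.). A pattern satisfying the layering condition can have large $w$, but one polynomial-time procedure covers both classes. Fix $d$ and run Algorithm 2 for the $O(p^{d+4})$ operations that suffice when $\max(r,w)\le d$. If it has not finished, use the algorithm of Malik et al. Under Assumption 1, the answer is correct whenever $\max(r,w)\le d$ or their Theorem 3 applies. Section 5.2 shows that any method correct for almost all weights of every pattern must give up a null set of their instances.

**Remark 3** (Estimated Covariances). A run of Algorithm 2 compares finitely many rational functions of the input with zero, and each is smooth near the true input. Applying a threshold that tends to zero more slowly than the covariance estimation error therefore gives a consistent estimator for fixed $p$. We do not prove a high-dimensional sample bound.

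### 4.6 ON THE DEPENDENCE ON $w$ AND $r$

Polynomial time for all patterns is unlikely, even with a common ordering.

**Theorem 3.** *Suppose a polynomial-time algorithm, given two integer covariance matrices, returns $\Delta$ whenever they come from Gaussian SEMs with $r=0$ that satisfy Assumption 1. Then NP = RP.*

For $r$, we prove an unconditional bound in a restricted model. Let $\Omega^{(\kappa,S)}=(\Sigma^{(\kappa)}_{S,S})^{-1}$. A *statistic* of model $\kappa$ is an entry $\Omega^{(\kappa,S)}_{a,b}$, or a regression coefficient $-\Omega^{(\kappa,S)}_{a,b}/\Omega^{(\kappa,S)}_{a,a}$ with $a\ne b$. An *equality test* asks whether a statistic is zero, or whether a given statistic of model 1 equals a given statistic of model 2. The two statistics may use different sets and indices. This includes the tests of Wang et al., Malik et al., and Bystrova & Devijver.

**Theorem 4.** *Let $r\ge1$ and let $p$ be a multiple of $r+1$. Consider an adaptive, possibly randomized algorithm that sees its input only through equality tests. Suppose it returns $\Delta$ with probability at least $1/2$ on every pair that has reversal degree $r$, has $w=1$, and satisfies Assumption 1. Then it makes at least $\frac12\binom{p}{r+1}-1$ tests in the worst case.*

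The proof shows that this order of tests is needed just to obtain one positive answer. For fixed $r$, it matches the $O(p^{r+1})$ tests with which Algorithm 2 finds its first layer.

## 5 EXAMPLES

We illustrate the results with two exact calculations.

### 5.1 MODELS WITH NO COMMON ORDERING

Let $D=\mathbf{Diag}(1,2,3)$. Let model 1 be $1\to2\to3$ and model 2 be $2\to3\to1$, with all weights equal to one. Then
$$\Sigma^{(1)}=\begin{pmatrix}1&1&1\\1&3&3\\1&3&6\end{pmatrix},\qquad
\Sigma^{(2)}=\begin{pmatrix}6&2&5\\2&2&2\\5&2&5\end{pmatrix}.$$
No vertex has the same variance in both models. The pair $(\{1\},\emptyset)$ exposes $Q=\{2,3\}$, with
$$\Gamma=\begin{pmatrix}2&2\\2&5\end{pmatrix},\qquad M_{*,1}=\begin{pmatrix}1\\1\end{pmatrix}.$$
Since $\gamma(f_1,3\mid\{2\})=0$, Algorithm 1 outputs only $1\to2$. After (4), the remaining matrices are $e_1e_1^\top$ and $(e_1-e_3)(e_1-e_3)^\top$. They give the other changed edge, $3\to1$.

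### 5.2 A CHAIN THAT VIOLATES THE LAYERING CONDITION

Consider the Gaussian chain $1\to2\to3\to4$ with weights $a_\kappa,b,c_\kappa$, where $b\ne0$, $a_1^2\ne a_2^2$ and $c_1^2\ne c_2^2$. Here $\Delta=\{1\to2,\,3\to4\}$, $r=0$ and $w=1$.

Regressing in the order $(1,3,2,4)$ gives a second explanation:
$$X_3=ba_\kappa X_1+\tilde\varepsilon_3,\qquad X_2=\lambda X_3+(1-\lambda b)a_\kappa X_1+\tilde\varepsilon_2,\qquad \lambda=\frac{b\sigma_2^2}{b^2\sigma_2^2+\sigma_3^2}.$$
Its difference graph is $\Delta\cup\{1\to3\}$. The minimal layers of this graph are $\{2,4\},\{3\},\{1\}$, and they are valid for both of its DAGs. Repeatedly removing the vertices with zero diagonal entry in the precision difference gives the same layers.

The second explanation therefore satisfies both assumptions of Malik et al., and their algorithm reports $1\to3$. Thus no method can be correct both for almost all weights of this chain and on every instance of their theorem.

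## 6 CONCLUSION

With shared noise variances, the causal changes between any two linear SEMs are generically identifiable as the minimal changes that explain the covariances. They can be found in polynomial time when the reversal degree and tie number are bounded, which includes all bounded-degree differences between dense DAGs. High-dimensional sample bounds, an extension of the algorithm to changing noise variances, and hardness in $r$ for unrestricted algorithms are not addressed here.

# SUPPLEMENTARY MATERIAL

## A DETAILED PROOFS

The covariance matrix of an acyclic SEM is polynomial in the weights and always positive definite. Regression coefficients and residual variances are therefore rational functions defined on the whole weight space. To show that such a function is nonzero for almost all weights, it suffices to find one point where it is nonzero. Some weights may be zero at that point.

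We use two standard facts about d-separation.

- **(F1)** In an acyclic linear SEM, the partial covariance of $a$ and $b$ given $S$ vanishes for all weights if and only if $S$ d-separates $a$ and $b$ (Spirtes et al. 2000, Chapter 3). This holds for any fixed positive noise variances, since rescaling the variables makes them all one.
- **(F2)** A set $S$ d-separates $a$ and $b$ if and only if it separates them in the moral graph of the smallest ancestral set containing $\{a,b\}\cup S$ (Lauritzen 1996, Proposition 3.25). In particular, the parents of a vertex d-separate it from each of its other non-descendants.

### A.1 PROOF OF LEMMA 1

*Proof.* Let $t\in Q$ and $u\in U_t$. Condition (ii) gives $u\notin Z_1\cup Z_2$, and $U_u\subseteq U_t$, so $u$ is exposed. Hence $Q=\bigcup_{t\in Q}U_t$ is ancestral in $H[R]$.

By (i), every parent of a vertex of $Q$ in $G^{(\kappa)}[R]$ lies in $Q\cup Z_\kappa$. Also by (i), a changed edge inside $Q$ would start in $Z_1\cup Z_2$, which is disjoint from $Q$. So there is no such edge, and $T$ is common to both models.

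Fix $\kappa$, omit the superscript, and write $Z=Z_\kappa$. The matrix $L_{R,R}$ is invertible by acyclicity, and (1) gives
$$C=L_{R,R}^{-1}D_{R,R}L_{R,R}^{-\top},\qquad N=L_{R,R}^{-1}L_{R,*}.$$
Thus $Y=NX=L_{R,R}^{-1}\varepsilon_R$ follows the SEM $(B_{R,R},D_{R,R})$ and has covariance $C$. Its equations on $Q$ read
$$Y_Q=T^{-1}B_{Q,Z}Y_Z+T^{-1}\varepsilon_Q .$$
By (ii), $Y_Z$ is a combination of noises outside $Q$, so it is uncorrelated with $\varepsilon_Q$. The residual of the regression of $Y_Q$ on $Y_Z$ is therefore
$$T^{-1}\varepsilon_Q=T^{-1}L_{Q,*}X.\tag{6}$$
By (2), this residual is also $WX$. Since $X$ has nonsingular covariance, $W=T^{-1}L_{Q,*}$.

This proves (3). It also gives $W^\top\Gamma^{-1}W=L_{Q,*}^\top D_{Q,Q}^{-1}L_{Q,*}$, which proves (4). □

### A.2 PROOF OF LEMMA 2

*Proof.* **Part (a).** By (6), both sides of (5) equal $\Gamma_{t,t}$.

**Part (b).** As in A.1, $v^{(\kappa)}(t\mid Z_\kappa)$ is a residual variance in the SEM $Y$ on $G^{(\kappa)}[R]$. Put $Z=Z_1\cup Z_2$ and $\kappa'=3-\kappa$. In each case below, we set the indicated weights to one and all other weights to zero. An edge of $H$ receives its weight in both models. Any other edge receives it only in model $\kappa$.

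*Case 1: $t$ and some vertex of $Z$ have a common ancestor in $H[R]$.* Use a shortest collider-free path in $H[R]$ from $t$ to $Z$. It contains exactly one vertex $z\in Z$, say $z\in Z_\kappa$. The two models coincide, $\mathrm{Cov}(Y_t,Y_z)>0$, and all other vertices of $Z$ are isolated. Since $z\notin Z_{\kappa'}$,
$$v^{(\kappa)}(t\mid Z_\kappa)<\mathrm{Var}(Y_t)=v^{(\kappa')}(t\mid Z_{\kappa'}).$$

From now on assume that Case 1 does not apply. In particular, $U_t\cap Z=\emptyset$.

*Case 2: condition (ii) fails for $\kappa$.* Take a shortest directed path in $G^{(\kappa)}[R]$ from $U_t$ to $Z_\kappa$, say from $u$ to $z$. It meets $U_t$ only at $u$. Use this path together with a directed $H[R]$-path from $u$ to $t$.

No edge of the first path ends in $U_t$, so $\mathrm{Var}(Y_t)$ is the same in both models. In model $\kappa'$, only edges of $H$ have nonzero weight, so $Y_t$ is uncorrelated with $Y_Z$. In model $\kappa$, $\mathrm{Cov}(Y_t,Y_z)>0$. The same strict inequality follows.

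*Case 3: condition (i) fails for $\kappa$.* There is an edge $y\to u$ of $G^{(\kappa)}[R]\setminus H$ with $u\in U_t$ and $y\notin Z_\kappa$. Use this edge and a directed $H[R]$-path from $u$ to $t$. The path avoids $y$ because $G^{(\kappa)}$ is acyclic. In each model, all vertices of that model's conditioning set are isolated. Hence
$$v^{(\kappa)}(t\mid Z_\kappa)-v^{(\kappa')}(t\mid Z_{\kappa'})=\sigma_y^2>0.$$

**Part (c).** Let $t$ be the first vertex of $R$ in an ordering that attains $r$. Let $Z_\kappa$ be its set of parents in $G^{(\kappa)}[R]$. Edges common to both DAGs point forward, so $Z_1\cap Z_2=\emptyset$ and $U_t=\{t\}$. The choice of ordering gives $|Z_1|+|Z_2|\le r$. Condition (i) holds by construction, and (ii) holds by acyclicity. □

### A.3 PROOF OF LEMMA 3

*Proof.* By (3), $\Gamma$ is the covariance of $\eta=T^{-1}\varepsilon_Q$, which is a SEM on $H[Q]$. For $a\in Q$, the claim is (F1).

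For $a=f_i$, let $\phi$ be an independent centered variable of variance one, and put
$$\xi=T^{-1}\big((\Delta_B)_{Q,i}\,\phi+\varepsilon_Q\big)=M_{*,i}\,\phi+\eta .$$
Then $(\phi,\xi)$ is a SEM on $H[Q]$ with the root $f_i$ added. Its edge weights range freely over the reals as the weights of the pattern vary. With $\beta=\Gamma_{b,S}\Gamma_{S,S}^{-1}$,
$$\xi_b=\beta\xi_S+\gamma(f_i,b\mid S)\,\phi+(\eta_b-\beta\eta_S).$$
The last term is uncorrelated with $(\phi,\xi_S)$. So $\gamma(f_i,b\mid S)$ is the coefficient of $\phi$ in the regression of $\xi_b$ on $(\phi,\xi_S)$. It vanishes exactly when the partial covariance of $\phi$ and $\xi_b$ given $\xi_S$ does, and (F1) applies. □

### A.4 PROOF OF THEOREM 1

*Proof.* For an ordering $\pi$ and a positive definite matrix $\Sigma$, regress each variable on its predecessors. Call the coefficient matrix $B_\pi(\Sigma)$ and the diagonal matrix of residual variances $D_\pi(\Sigma)$. Any SEM with covariance $\Sigma$ and topological ordering $\pi$ has these parameters.

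For every pair of orderings $(\pi_1,\pi_2)$, consider the entries of
$$B_{\pi_1}(\Sigma^{(1)})-B_{\pi_2}(\Sigma^{(2)})\qquad\text{and}\qquad D_{\pi_1}(\Sigma^{(1)})-D_{\pi_2}(\Sigma^{(2)}).$$
These are finitely many rational functions of the weights. For almost all weights, the only ones that vanish are those that vanish identically. Fix such weights.

Suppose an explanation with orderings $(\pi_1,\pi_2)$ omits an edge $i\to j$ of $\Delta$ from its difference graph. Then the second matrix above and the $(j,i)$ entry of the first vanish identically.

By symmetry, assume that $i\to j$ belongs to $G^{(1)}\setminus H$. Set its weight in model 1 to one and all other weights to zero. At this point $\Sigma^{(2)}=D$, so $B_{\pi_2}(\Sigma^{(2)})=0$ and $D_{\pi_2}(\Sigma^{(2)})=D$. There are two possibilities:

- If $i$ precedes $j$ in $\pi_1$, then $B_{\pi_1}(\Sigma^{(1)})_{j,i}=1\neq0$.
- Otherwise, $D_{\pi_1}(\Sigma^{(1)})_{j,j}=\sigma_i^2+\sigma_j^2\ne\sigma_j^2$.

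Each contradicts one of the identities. Thus the difference graph of every explanation contains $\Delta$, and the true pair attains $\Delta$. □

### A.5 PROOF OF THEOREM 2

*Proof.* We first analyze Algorithm 1 on a layer $Q$. By Lemma 3 and Assumption 1(b), the zeros of $\gamma$ are exactly the d-separations.

Suppose $A$ is ancestral in $H[Q]$, as it is initially. We show that the next pass produces a nonempty set $K$, ancestral in $H[V]$, on which $P(v)=\mathrm{cp}(v)$. Correctness of Algorithm 1 then follows by induction.

**Part 1: Reduction to $V$.** Consider a path from a vertex of $V$, or from $f_i$, to a vertex of $V$. If it visits $A$, it leaves its last vertex in $A$ along an outgoing edge, because $A$ is ancestral. That vertex is a non-collider, so conditioning on $A$ blocks the path. Also, no vertex of $V$ has a descendant in $A$. Hence d-separation given $A\cup Z$ is the same as d-separation given $Z$ after deleting $A$.

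Through Part 5, parents, ancestors and $\perp$ refer to $H[V]$, with $f_i$ added when relevant. In particular,
$$P(v)=\bigcup\{\mathrm{cp}(u):u\in V\text{ is an ancestor of }v\}.\tag{7}$$
The set $\{v:P(v)=\emptyset\}$ is therefore ancestral, and its vertices have no changed parents. If it is nonempty, the pass is correct. Assume from now on that it is empty.

**Part 2: The set to be found.** Let $K^*$ consist of the vertices $v\in V$ such that every ancestor $u\in V$ of $v$ has two properties: $\mathrm{cp}(u)=\mathrm{cp}(v)$, and the parents of $u$ in $V$ form a clique.

This set is ancestral and contains every source of $H[V]$. By (7), $\mathrm{cp}(v)=P(v)\neq\emptyset$ on $K^*$. It suffices to show that the pass selects $K=K^*$.

Let $\omega\ge1$ be the largest size of a clique in $K^*$. We claim that every such clique is a tie, so that $\omega\le w$. Let $E$ be the union of the earlier layers. By Lemma 1 and the induction hypothesis, $E\cup A$ and $E\cup Q$ are ancestral in $H$. A directed $H$-path between two vertices of $V$ therefore stays in $V$. Consequently, every vertex on a directed $H$-path between members of the clique is an ancestor in $H[V]$ of its last member. All these vertices have the same nonempty set of changed parents, which proves the claim.

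We also record the following fact:
$$\text{nonadjacent }a,b\in K^*\text{ satisfy }a\perp b\mid Z\text{ for some }Z\subseteq K^*\setminus\{a,b\}\text{ with }|Z|<\omega.\tag{8}$$
Indeed, name them so that $a$ is not a descendant of $b$, and let $Z$ be the set of parents of $b$. Then $Z\cup\{b\}$ is a clique in $K^*$.

**Part 3: No vertex of $K^*$ is excluded.** Let $d\in K^*$. If $i\in P(d)$, then $f_i\to d$ is an edge, so (E1) is impossible.

Suppose (E2) holds. The Schur complement recursion
$$\gamma(a,b\mid S\cup\{d\})=\gamma(a,b\mid S)-\frac{\gamma(a,d\mid S)\,\gamma(b,d\mid S)}{\gamma(d,d\mid S)}$$
is valid for both types of $a$. It shows that $a\perp b\mid Z$ but $a\not\perp b\mid Z\cup\{d\}$.

Start with the smallest ancestral set containing $\{a,b\}\cup Z$. By (F2), $Z$ separates $a$ from $b$ in its moral graph. Add the missing ancestors of $d$ one at a time, in topological order. Each added vertex $u$ lies in $K^*$ and has no child in the current set.

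The parents of $u$ are pairwise adjacent. This remains true when $a=f_i$ is one of them, because the other parents have the same changed parents as $u$ and are therefore children of $f_i$. So the moral graph gains only the vertex $u$, joined to an existing clique. Any path through $u$ can bypass it, and separation is preserved.

At the end, $Z$ still separates $a$ from $b$, and hence so does $Z\cup\{d\}$. By (F2), $a\perp b\mid Z\cup\{d\}$, a contradiction.

**Part 4: Every other vertex is $\omega$-excluded.** Let $d\in V\setminus K^*$. Among its ancestors in $V\setminus K^*$, let $v$ be the first in a topological order. The set $Z_0$ of parents of $v$ in $V$ is nonempty and lies in $K^*$. Fix a directed path from $v$ to $d$, possibly of length zero. It avoids $K^*$, since $K^*$ is ancestral.

Suppose two vertices $a,b\in Z_0$ are nonadjacent, and take $Z$ from (8). The directed paths from $a$ and from $b$ through $v$ to $d$ avoid $Z$. So (E2) holds.

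Otherwise $Z_0$ is a clique, and $|Z_0|\le\omega$. Its vertices and their ancestors all have the same set $P_0$ of changed parents. Since $v\notin K^*$, we must have $\mathrm{cp}(v)\ne P_0$. There are two cases.

- *There is $i\in\mathrm{cp}(v)\setminus P_0$.* Take $b\in Z_0$ and $Z=\emptyset$. By (7), $f_i\perp b\mid\emptyset$. Both $f_i$ and $b$ have directed paths to $d$, so (E2) holds.
- *There is $i\in P_0\setminus\mathrm{cp}(v)$.* Then $i\in P(d)$ and $f_i\perp v\mid Z_0$. If $f_i\perp d\mid Z_0$, then (E1) holds. Otherwise $d\ne v$, and (E2) holds with $a=f_i$, $b=v$ and $Z=Z_0$.

**Part 5: The stopping rule.** Adjacent vertices are $k$-linked for every $k$. If $k<\omega$, Part 3 gives $K\supseteq K^*$. So $K$ contains $k+1$ pairwise $k$-linked vertices, and the search continues.

At $k=\omega$, Parts 3 and 4 give $K=K^*$. By (8), the $k$-linked pairs in $K^*$ are exactly the adjacent pairs. The search therefore stops with $K=K^*$, at a value $k\le w$.

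**Part 6: The outer loop and the running time.** Suppose Algorithm 2 holds the matrices $\Theta^{(\kappa,R_m)}$, as it does for $m=1$. By Lemma 2(a), Lemma 2(c) and Assumption 1(a), it selects the pair and the layer $Q_m$ of Definition 4. By Lemma 1, it then computes $\Gamma$, $M$ and $\Theta^{(\kappa,R_{m+1})}$ correctly. Algorithm 1 outputs exactly the changed edges entering $Q_m$. Since the layers partition $[p]$, the result is $\Delta$.

Finding one layer examines at most $\sum_{s\le r}2^s\binom ps\le e^2p^r$ pairs, each at cost $O(p^3)$.

In Algorithm 1, stage $k$ examines at most $\sum_{s\le k}\binom ps\le ep^k$ sets $Z$. For each set, computing $\gamma$ and checking (E1) and (E2) costs $O(p^3)$. The search for $k+1$ linked vertices costs $O\big((k+1)^2\binom p{k+1}\big)=O(p^{k+1})$. For $p\geq2$, summing over $k\le w$ gives $O(p^{w+3})$ per pass.

There are at most $p$ layers and at most $p$ passes in total. The overall cost is $O(p^{r+4}+p^{w+4})$. □

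### A.6 PROOF OF THEOREM 3

*Proof.* Valiant & Vazirani (1986) show that NP = RP if satisfiability can be decided in polynomial time on formulas promised to have at most one satisfying assignment.

The same conclusion holds for Subset Sum with at most one solution. Indeed, introducing one variable per gate gives clauses with at most three literals and preserves the number of solutions. The reduction to Subset Sum in Cormen et al. (2009, Section 34.5.5) also preserves this number, since the slack values $1$ and $2$ complete each satisfied clause to its target $4$ in exactly one way.

**Part 1: The construction.** Take such an instance, with positive integers $c_1,\dots,c_n$ and positive target $c_0$. Put $q=2n+1$ and $h=(2n+2)(1+\sum_{l=0}^nc_l)$. For $l\in[n]$, define
$$\alpha_l=h^l+c_l,\qquad \alpha_{n+l}=h^l,\qquad \alpha_q=0,\qquad \tau=c_0+\sum_{j=1}^nh^j .$$
Let $\mu_v=\tau+\alpha_v>0$ for $v\in[q]$.

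On the vertex set $\{0\}\cup[q]$, let $X_0$ be standard Gaussian. In model $\kappa$, let
$$X_{[q]}=\kappa\mu X_0+\eta,\qquad \eta\sim\mathcal N(0,\,I+\mathbf 1\mathbf 1^\top),$$
with $\eta$ independent of $X_0$. Both covariance matrices have integer entries of polynomial length.

Every ordering that begins with $0$ represents these distributions as two SEMs with common noise variances and $r=0$. Suppose $b\in[q]$ has the predecessors $S$ in $[q]$. Then each edge from $S$ to $b$ has weight $1/(1+|S|)$ in both models, and $0\to b$ has weight $\kappa\,g(b,S)$, where
$$g(b,S)=\mu_b-\frac{1}{1+|S|}\sum_{u\in S}\mu_u .$$

**Part 2: The zeros of $g$.** For $b\notin S$, the equation $g(b,S)=0$ is equivalent to
$$\tau+(1+|S|)\alpha_b=\sum_{u\in S}\alpha_u .$$
Expand both sides in powers of $h$. All coefficients are nonnegative and less than $h$, so they must agree.

If $b\in\{l,n+l\}$, the coefficient of $h^l$ is at least two on the left and at most one on the right. Hence $b=q$. The equation then says that $S$ contains exactly one of $l$ and $n+l$ for each $l$, and that $\sum_{l\in S\cap[n]}c_l=c_0$. The zeros of $g$ thus correspond bijectively to the solutions of the instance.

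If there is no solution, choose any ordering that begins with $0$. If there is one, let $g(q,S^*)=0$ and use the ordering $0,S^*,q$, followed by the remaining vertices. The edge $0\to q$ belongs to $\Delta$ exactly when there is no solution.

**Part 3: Assumption 1 holds.** The graph $H$ is complete on $[q]$. The first vertex of $[q]$ has a changed edge from $0$, because $\mu$ is positive. The layers are therefore $\{0\}$ and $[q]$.

Since $r=0$, part (a) concerns only the empty pair. At the first step, each $t\in[q]$ has the unequal variances $2+\mu_t^2$ and $2+4\mu_t^2$. At the second step, every vertex is exposed. So (a) holds.

Part (b) is trivial for the layer $\{0\}$ and for the isolated symbols $f_i$ with $i\ne0$. In the layer $[q]$, we have $\Gamma=I+\mathbf 1\mathbf 1^\top$ and $M_{*,0}=-\mu$. Thus, for distinct vertices $a,b$,
$$\gamma(a,b\mid S)=\frac1{1+|S|}\neq0,\qquad \gamma(f_0,b\mid S)=-g(b,S).$$
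The only possible zero is $\gamma(f_0,q\mid S^*)$. It is a d-separation, because $S^*$ is the full parent set of $q$.

The supposed algorithm therefore decides Subset Sum under the uniqueness promise, and NP = RP. □

### A.7 PROOF OF THEOREM 4

*Proof.* Split $[p]$ into consecutive blocks of size $r+1$. Let $G^{(1)}$ be the complete DAG in the natural ordering. Let $G^{(2)}$ be the complete DAG in the ordering that reverses each block internally. Take $H$ empty and choose distinct noise variances.

Then $w=1$. The natural ordering shows that the reversal degree is at most $r$. It is exactly $r$, because the first vertex of any ordering has $r$ later parents in its own block.

We determine which statistics of a model are constant in its weights.

- An off-diagonal precision entry or a regression coefficient for $a,b$ is not constant. To see this, vary the weight of the edge between $a$ and $b$, with all other weights zero.
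- The reciprocal of $\Omega^{(\kappa,S)}_{t,t}$ is the residual variance of $t$ given $S\setminus\{t\}$, which equals $\sigma_t^2$ at zero weights. If $S$ omits a predecessor $y$ of $t$, giving weight only to $y\to t$ increases it. If $S$ contains a successor $y$, giving weight only to $t\to y$ decreases it.

The only constant statistics are therefore $\Omega^{(\kappa,S)}_{t,t}=\sigma_t^{-2}$, where $S$ consists of $t$ and its predecessors in model $\kappa$. In particular, no statistic is identically zero.

The two models have disjoint sets of weight coordinates. So a statistic of one can be identically equal to a statistic of the other only if both are constant. Choose weights at which no other equality test is positive and at which Assumption 1 holds under every relabeling. Almost all weights qualify.

Since the noise variances are distinct, a positive test must compare $\Omega^{(1,S_1)}_{t,t}$ with $\Omega^{(2,S_2)}_{t,t}$ for a single vertex $t$, where $S_\kappa$ consists of $t$ and its predecessors in model $\kappa$. In that case $(S_1\,\triangle\,S_2)\cup\{t\}$ is block number $|S_1\cup S_2|/(r+1)$.

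Now relabel the vertices uniformly at random, and put $J=\binom p{r+1}$. Each numbered block is a uniformly random set of size $r+1$, so any fixed test is positive with probability at most $1/J$. The graph $\Delta=G^{(1)}\cup G^{(2)}$ determines the first block, so any fixed output is correct with probability at most $1/J$.

Suppose the algorithm makes at most $n$ tests. Fix its random choices and follow the branch on which every answer is negative. The actual run leaves this branch with probability at most $n/J$, and the output of the branch is correct with probability at most $1/J$. Averaging over the random choices, the success probability is at most $(n+1)/J$. Hence $n\ge J/2-1$. □
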